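# LOWER BOUNDS AND NEAR-OPTIMAL DATA-DRIVEN SOLUTIONS FOR MULTISTAGE CAPACITY CONTROL WITH GROUP BOOKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multisample average approximation (MSAA) is consistent for fixed multistage problems such as airline capacity control. We study how far this guarantee can be strengthened when $C$ seats are sold over $c$ independent stages, fares are at most one and arrive in any order, and each stage has $N$ observations. If requests can be split, MSAA has expected optimality gap at most $C/\sqrt N$. If they cannot, this rate fails in two ways. For $c\ge C$, MSAA can lose order $C\min\{1,C/N\}$. Moreover, once $\min\{C,c,N\}$ is large, every method has a worst-case gap of order at least $C(\log\min\{C,c,N\})^{3/4}/\sqrt N$. Both bounds are tight up to logarithmic factors. In particular, a buffered version of MSAA achieves $O(C\log C\sqrt{\log(CN)/N})$ at every horizon. The optimal value of ordinary MSAA has this accuracy too, even when its solution is poor.

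## 1 INTRODUCTION

When the stages of a stochastic program are independent, observations from different stages can be recombined into new scenarios. Yan and Lam (2024) call optimization over all such scenarios *multisample average approximation (MSAA)*. For parameterized policies they prove consistency, and they extend the single replication procedure of Bayraksan and Morton (2006) for bounding optimality gaps. Their first example is airline capacity control (Talluri and Van Ryzin 2006), where they note that the Monte Carlo method had lacked an optimality guarantee.

Their results concern a fixed problem as the sample size grows. A booking horizon, however, can have many more stages than there are past flights to learn from. One would therefore like a root-$N$ guarantee that is uniform in the horizon. General bounds for product distributions grow with the horizon (Guo et al. 2021), but uniform guarantees are known in special cases. Jin et al. (2024) prove one for the allocation of a single item, and show that none exists for revenue maximization by posted prices. Xie, Ma, and Xin (2024) prove one for base-stock policies; see also Qin, Simchi-Levi, and Zhu (2026).

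We determine, up to logarithmic factors, what is possible in capacity control with group bookings, also known as the dynamic stochastic knapsack problem (Lee and Hersh 1993; Papastavrou, Rajagopalan, and Kleywegt 1996). Throughout, stages are independent and fares lie in $[0,1]$, in any order. As a benchmark, MSAA has gap at most $C/\sqrt N$ when requests can be split (Proposition 1). For indivisible requests we obtain three results.

First, *MSAA overfits* (Theorem 4). With a horizon of at least $C$, it can lose a constant fraction of $C$ unless $N$ is much larger than $C$. This holds for every empirical maximizer, including those restricted to protection levels.

Second, *no method has a uniform root-$N$ rate* (Theorem 5). An additional factor $(\log\min\{C,c,N\})^{3/4}$ is unavoidable, even if only arrival probabilities are unknown.

Third, *these are the only obstructions, up to logarithms* (Theorem 6). For a gap of $\varepsilon C$ at all horizons, with $\varepsilon$ small, the MSAA dynamic program needs $C/\varepsilon+1/\varepsilon^2$ observations per stage. A buffered variant needs only $1/\varepsilon^2$. Both statements suppress logarithmic factors in $C$ and $1/\varepsilon$. We are not aware of earlier bounds of these forms for this model.

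Technically, the exponent $3/4$ comes from up-right matching. Shor (1986) used that problem to analyze online bin packing, whereas we use it to bound the cost of learning. Our upper bound chains over scales of the remaining capacity, in the manner of Dudley (1967). It builds on the idea in Jin et al. (2024) of summing Bellman errors as a backward martingale whose variance telescopes. The new step is to control the variance at each scale through a second seller who holds a few extra seats.

Section 2 gives the model and the benchmark, and Section 3 collects probabilistic tools. Section 4 proves the lower bounds. Section 5 presents and analyzes buffered MSAA.

## 2 MULTISTAGE CAPACITY CONTROL

A seller starts with an integer number $C\ge2$ of seats. At stage $k=1,\ldots,c$ she observes a request $\xi^{(k)}=(D,r)$ for $D$ seats, with total payment $r$. She either rejects it or, if $D$ seats remain, accepts all of it. The pair $(0,0)$ represents no arrival.

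**Assumption 1** The requests are independent with distributions $F_1,\ldots,F_c$, and satisfy $D\in\{0,\ldots,C\}$ and $0\le r\le D$. The data consist of $N$ i.i.d. observations from each $F_k$, independent across stages.

This assumption is in force throughout. Let $\hat F_k$ be the empirical distribution at stage $k$. We write $F_k\phi$ and $\mathrm{Var}_k(\phi)$ for the mean and variance of $\phi$ under $F_k$.

For a nonanticipative policy $\pi$, let $\mu(\pi)$ and $\mu_N(\pi)$ be its expected revenues under $\prod_kF_k$ and $\prod_k\hat F_k$. Their maxima over all policies are $\mu^*$ and $\mu_N^*$, and the optimality gap is $G(\pi):=\mu^*-\mu(\pi)$. MSAA maximizes $\mu_N$. The *MSAA dynamic program* does so by backward induction. Since $\mu_N(\pi)$ is unbiased for fixed $\pi$, we have $\mathbb E\mu_N^*\ge\mu^*$. A *method* is any map, possibly randomized, from data to policies.

**Example 1** (Protection Levels) The policy with parameter $\theta\in\{0,\ldots,C\}^c$ accepts at stage $k$ exactly when at least $\theta_k$ seats would remain. This class is finite and its revenue is bounded, so the consistency theory of Yan and Lam (2024) applies to every fixed instance.

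**Example 2** (Splittable Requests) In the classical airline model, the seller may serve any integer number $u\le D$ of the requested seats at the fare $P=r/D$. We use this variant only in the following benchmark.

**Proposition 1** (Splittable Requests) In Example 2, the MSAA dynamic program gives a policy $\hat\pi$ with $\mathbb EG(\hat\pi)\le C/\sqrt N$ for all $C,c,N$.

*Proof.* Let $\hat d_k\in[0,1]^C$ list the marginal values of the seats in the empirical problem at stage $k$. By induction, $\hat d_k$ is nonincreasing and equals $\hat F_kS_\xi\hat d_{k+1}$. Here $S_\xi$ inserts $D$ copies of $P$, sorts, and keeps the largest $C$ entries. Ties are broken in a fixed way. With $x$ seats, $\hat\pi$ sells as many as there are inserted entries among the first $x$ positions.

The true marginal values $d_k$ of $\hat\pi$ obey the same recursion under $F_k$, with the copies of $P$ placed in those same positions. Hence $e_k:=\hat d_k-d_k$ satisfies
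$$e_k=(\hat F_k-F_k)S_\xi\hat d_{k+1}+F_k\Pi_\xi e_{k+1},$$
where $\Pi_\xi$ inserts zeros and truncates.

Condition on the data after stage $k$. The second term is then fixed, with Euclidean norm at most $\|e_{k+1}\|_2$. The first has mean zero. The entries of $S_\xi\hat d_{k+1}-\hat d_{k+1}$ lie in $[0,1]$, so their squares sum to at most their sum. Therefore
$$\mathbb E\|e_k\|_2^2\le\mathbb E\|e_{k+1}\|_2^2+N^{-1}\mathbb E\big[\|\hat d_k\|_1-\|\hat d_{k+1}\|_1\big].$$
Summing gives $\mathbb E\|e_1\|_2^2\le C/N$. Thus $\mathbb EG(\hat\pi)\le\mathbb E[\mu_N^*-\mu(\hat\pi)]\le\sqrt C\,\mathbb E\|e_1\|_2\le C/\sqrt N$. □

## 3 BACKGROUND ON MATCHING AND CONCENTRATION

### 3.1 Up-Right Matching

A subset of $[0,1]^2$ is a *lower set* if it is closed under decreasing either coordinate. Draw $n$ i.i.d. uniform points in the square and give them independent fair signs. Let $\Gamma(n)$ be the expected maximum, over lower sets, of the sum of the signs in the set. By Hall's theorem, $2\Gamma(n)$ is the expected number of unmatched points in a maximum up-right matching.

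**Theorem 2** (Up-Right Matching) There are absolute constants $\kappa_1,K_1>0$ such that, for $n\ge2$,
$$\kappa_1\sqrt n(\log n)^{3/4}\le\Gamma(n)\le K_1\sqrt n(\log n)^{3/4}.$$

The lower bound is due to Shor (1986), and the upper bound to Leighton and Shor (1989); see also Rhee and Talagrand (1988).

### 3.2 Concentration Across Stages

Let $\hat H$ average a fixed kernel with values in $[0,C]$ over all recombined scenarios. It is an average of means of $N$ i.i.d. terms, so the argument of Hoeffding (1963, Section 5) gives
$$\mathbb P(\hat H<\mathbb E\hat H-C\lambda)\le e^{-2N\lambda^2}.\tag{1}$$

We also need an inequality in the style of Freedman (1975) that covers all time intervals without a union bound over the horizon.

**Lemma 3** (Interval Bernstein Inequality) Let $\phi_k$ be a function of the request that depends on the data only through stages after $k$. Let $0<\beta\le1$, and suppose that $\beta(\sup\phi_k-\inf\phi_k)\le1$ for all $k$ and $\sum_k\hat F_k|\phi_k|\le2C$, for all data. For any $\lambda>0$, with probability at least $1-9NCe^{-N\lambda^2}$, every interval $I$ of stages satisfies
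$$\sum_{k\in I}(\hat F_k-F_k)\phi_k\le\beta\sum_{k\in I}\mathrm{Var}_k(\phi_k)+\frac{\lambda^2}{\beta}.\tag{2}$$

*Proof.* Put $X_k:=N\beta(\hat F_k-F_k)\phi_k-N\beta^2\mathrm{Var}_k(\phi_k)$. Since $e^t\le1+t+t^2$ for $t\le1$, the mean of $e^{X_k}$ given the later data is at most one. Also $\beta\mathrm{Var}_k(\phi_k)\le2F_k|\phi_k|$ and $\mathbb EF_k|\phi_k|=\mathbb E\hat F_k|\phi_k|$. Hence $\sum_k\mathbb EX_k^-\le8NC$.

Define $S_{c+1}=0$ and $S_k=(S_{k+1}+X_k)^+$. Then $S_k$ dominates the sum of $X$ over every interval starting at $k$. We have $e^{S_k}\le e^{S_{k+1}+X_k}+X_k^-$, so $e^{S_k}-\sum_{j\ge k}X_j^-$ is a supermartingale as $k$ decreases. Stopping when $S_k$ first reaches $N\lambda^2$ gives
$$e^{N\lambda^2}\,\mathbb P\Big(\max_kS_k\ge N\lambda^2\Big)\le1+8NC.\qquad□$$

Suppose $0\le\phi_k\le b$ and (2) holds for both $\phi$ and $-\phi$ with $\beta=\vartheta/b$, where $\vartheta\le1/2$. Using $\mathrm{Var}_k(\phi_k)\le bF_k\phi_k$ and rearranging gives
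$$\Big|\sum_{k\in I}(\hat F_k-F_k)\phi_k\Big|\le2\vartheta\sum_{k\in I}\hat F_k\phi_k+\frac{2b\lambda^2}{\vartheta}.\tag{3}$$

## 4 LOWER BOUNDS ON THE OPTIMALITY GAP

In both constructions, each stage has one known nonzero request, and only its arrival probability is unknown. Unused stages are left empty.

### 4.1 Overfitting of MSAA

MSAA keeps exactly enough seats for the groups that appear in the data. In the following instance, this leaves it short of seats for every other group.

**Theorem 4** (Lower Bound for MSAA) Let $C,c\ge3$, $N\ge1$ and $m=\lfloor\min\{C,c\}/3\rfloor$. There is an instance on which every choice $\hat\pi$ of a maximizer of $\mu_N$ satisfies
$$\mathbb EG(\hat\pi)\ge\frac C{32}\min\Big\{1,\frac mN\Big\}.$$
The same holds if the maximization is restricted to protection levels.

*Proof.* Set $B=C/2$ and $\alpha=1/(8\max\{m,N\})$. There are $m$ rounds. Round $t$ has two certain requests for a single seat, followed with probability $\alpha$ by a group of size $C-t$ paying $B$. The single-seat fares are positive and strictly decreasing in time, and their sum is less than $\alpha N^{-m}/8$. At most one group can be served. The group of round $t$ fits only if at most $t$ singles have been sold.

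Call a round *seen* if its group occurs in the data. Let $t^+$ be the first seen round from $t$ onward, with $t^+=\infty$ if there is none. Let $\mathcal A$ be the event that no group occurs in all $N$ observations of its stage. Then $\mathbb P(\mathcal A^c)\le m\alpha^N\le1/8$.

Work on $\mathcal A$, with an unrestricted maximizer. The group-free scenario has empirical probability at least $N^{-m}$, and so does each scenario containing just one seen group. Rejecting all singles earns $B$ whenever a group arrives, and the singles together pay less than $BN^{-m}$. The maximizer therefore serves the group in each one-group scenario. If $s_t$ counts the singles it sells through round $t$ in the group-free scenario, then $s_t\le t$ for seen $t$.

We claim that, in the group-free scenario, it accepts a single in round $t$ exactly when the number $s$ already sold is less than $t^+$. Necessity follows from $s_{t^+}\le t^+$. For sufficiency, suppose it rejects when $s<t^+$. Accept instead, and then copy the original decisions, except for skipping the next single that they accept. Any seen group served in between still fits, because $s+1\le t^+$. Revenue strictly increases, which is a contradiction.

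Thus $s_t=\min\{s_{t-1}+2,t^+\}$. By induction, $s_t=t$ for seen rounds and $s_t\ge t+1$ for all other rounds. No seats remain after a seen group is served. On the empirical scenarios, the maximizer therefore uses protection level $(C-t^+)^+$ for singles and level zero for groups. So, on $\mathcal A$, every maximizer over protection levels is also an unrestricted maximizer.

On $\mathcal A$, the policy can serve a group only if a seen group arrives or at least two groups arrive. Put $q=m\alpha\le1/8$. Averaging over the data, it serves a group with probability at most
$$q\,\mathbb P(\mathcal A^c)+qN\alpha+q^2/2\le5q/16.$$
Rejecting all singles shows that $\mu^*\ge B(q-q^2/2)\ge15Bq/16$. The singles contribute at most $Bq/8$. Hence $\mathbb EG(\hat\pi)\ge Bq/2$, as claimed. □

### 4.2 A Lower Bound for All Methods

We next choose payments so that selling a seat now is exactly as good as keeping it for a possible group. Every nonincreasing capacity path is then optimal. After a small perturbation of the arrival probabilities, choosing a path becomes the maximization problem in Theorem 2.

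**Theorem 5** (Minimax Lower Bound) There are absolute constants $\kappa,\Lambda_0>0$ with the following property. If $\Lambda:=\min\{C,c,N\}\ge\Lambda_0$, then for every method there is an instance on which its output $\hat\pi$ satisfies
$$\mathbb EG(\hat\pi)\ge\kappa\,\frac{C(\log\Lambda)^{3/4}}{\sqrt N}.$$

*Proof.* Set $m=\lfloor\Lambda^{1/3}\rfloor$, $M=8\lceil\log m\rceil$ and $n=m^2M/8$. We take $m$ large throughout. By Theorem 2, $mM=o(\Gamma(n))$.

*Step 1: Random signs.* A *ticket* is a pair $(t,i)$ with $1\le t\le m$ and $1\le i\le mM$. Its type is $j=\lceil i/M\rceil$. A *staircase* is a set
$$L=\{(t,i):i\le Mu_t\},\qquad m\ge u_1\ge\cdots\ge u_m\ge0,$$
with integer $u_t$.

Divide the unit square into $m^2$ equal cells indexed by $(t,j)$, and draw the $n$ signed points of Section 3.1. Without looking at the signs, give each point its own ticket among the $M$ belonging to its cell. Let $\sigma_{t,i}$ be the sign on that ticket, or zero if it is unused. If some cell contains more than $M$ points, set $\sigma\equiv0$. This has probability at most $m^2(e/8)^M\le m^{-6}$.

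Write $\sigma(L)$ for the sum over $L$. Let $Z=\max_L\sigma(L)$ and $Z'=\max_L|\sigma(L)|$, with maxima over staircases. The cells contained in a lower set form a staircase, and at most $2m$ further cells meet the set. Consequently
$$\mathbb EZ\ge\Gamma(n)-2mM-nm^{-6}\ge\Gamma(n)/2,\qquad\mathbb EZ'\le2\Gamma(n).\tag{4}$$

*Step 2: The instance.* Let $\delta=1/192$, and let $\tau\in(0,1)$ be an absolute constant chosen below. Put
$$B=\frac C6,\quad q=\Big\lfloor\frac C{3m}\Big\rfloor,\quad\alpha=\frac\delta{m^2M},\quad h=\alpha B,\quad p_t=(m+1-t)Mh,\quad\epsilon=\frac\tau{2\sqrt{N\alpha}}.$$
Round $t=1,\ldots,m$ begins with $m$ certain requests for a *block* of $q$ seats, each paying $p_t$. It continues with one stage for each $i=mM,\ldots,1$, in that order. With probability $\alpha(1+\epsilon\sigma_{t,i})$, that stage brings a *random group* with
$$D=C-(m-j)q,\qquad r=2B+jp_{t+1}+(i-1)h,\qquad j=\lceil i/M\rceil.$$
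After round $m$, a certain final group requests $C-mq$ seats and pays $B$.

We have $p_1=\delta B/m\le C/(6m)\le q$. Every group has size at least $2C/3$ and pays at most $C/2$. For large $m$, the horizon is at most $m^3\le c$ and $\epsilon\le1$. The instance is therefore admissible.

*Step 3: Revenue accounting.* The seller *holds* ticket $(t,i)$ if its group would fit at that stage. Let $\mathcal T$ be the set of tickets held. We claim that every policy satisfies
$$\text{revenue}\le B+mp_1+B\,\mathbf 1\{\text{a random group is served}\}-h|\mathcal T|.\tag{5}$$
Each of the first $m$ blocks provides $M$ tickets in every round before the one in which it is sold. If sold in round $s$, it earns $p_s=p_1-(s-1)Mh$, which is $p_1$ less $h$ per ticket.

Suppose no random group is served. Count any unsold blocks among the first $m$ as sold at $p_{m+1}=0$. These $m$ blocks earn $mp_1-h|\mathcal T|$. The remaining revenue comes either from the final group or from further blocks. It is at most $\max\{B,(C/q)p_1\}=B$.

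Suppose instead that group $(t,i)$ is served while $u\ge j$ of the first $m$ blocks remain. These blocks have provided $utM-(i-1)$ tickets. The group and the $u-j$ leftover blocks earn at most
$$2B+up_{t+1}+(i-1)h=2B+up_1-h\,[utM-(i-1)].$$
This proves (5).

For a staircase $L$, let $\pi_L$ keep $u_t$ of the first $m$ blocks in round $t$ and serve the first group that fits. It sells any leftover blocks in the following round, if there is one. This policy attains equality in (5).

Whether a ticket is held is determined before its stage. So the probability of serving a random group is at most $\mathbb E\sum_{e\in\mathcal T}\alpha(1+\epsilon\sigma_e)$, with equality for $\pi_L$. For fixed $\sigma$, it follows that
$$\mu(\pi)\le B+mp_1+h\epsilon\,\mathbb E\sigma(\mathcal T),$$
again with equality for $\pi_L$.

The set $\mathcal T$ is always a staircase with at most $mM$ tickets removed, so $|\sigma(\mathcal T)|\le Z'+mM$. With probability at least $1-2\delta$, no random group arrives. In that case $\mathcal T$ is a staircase $L_\pi$ determined by $\pi$, and $L_{\pi_L}=L$. Comparing $\pi$ with the best $\pi_L$ gives
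$$G(\pi)\ge h\epsilon\,\big[Z-\sigma(L_\pi)-8\delta(Z'+mM)\big].\tag{6}$$

*Step 4: Information in the data.* Let $P_\pm$ and $P_0$ be the laws of the $N$ observations of a ticket with sign $\pm1$ and $0$. Their relative entropy satisfies
$$\mathrm{KL}(P_\pm\|P_0)\le\frac{N\alpha\epsilon^2}{1-\alpha}\le\frac{\tau^2}2.$$
By Pinsker's inequality, $P_+$ and $P_-$ are within total variation distance $\tau$. Hence $P_\pm=(1-\tau)Q+\tau Q_\pm$ for some distributions $Q,Q_+,Q_-$.

The data can therefore be simulated by someone who knows all the point locations and learns each sign independently with probability $\tau$. Given that information, the other signs have mean zero. With $n'\sim\mathrm{Bin}(n,\tau)$, every method satisfies
$$\mathbb E\sigma(L_{\hat\pi})\le\mathbb E\Gamma(n')\le\max\{K_1,1\}\sqrt{\tau n}\,(\log n)^{3/4}\le\Gamma(n)/8,$$
provided $\tau$ is small enough.

Now average (6), using (4) and $mM\le\Gamma(n)$, to obtain $\mathbb EG(\hat\pi)\ge h\epsilon\Gamma(n)/4$. Since $h\epsilon=(B\tau/2)\sqrt{\delta/(8nN)}$, Theorem 2 gives the claimed bound on average over $\sigma$. It therefore holds for some $\sigma$. □

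Small fares are not essential to either construction. Add one to every per-seat fare, append $C$ certain single-seat requests with fare one, and halve all payments. The fares then lie in $[1/2,1]$, and the lower bounds are halved, at the cost of $C$ extra stages. We do use the freedom to order fares arbitrarily, and we make no claim for fares that increase over time.

## 5 BUFFERED MULTISAMPLE AVERAGE APPROXIMATION

### 5.1 Procedure and Guarantee

Theorem 4 suggests holding back a few seats for groups that narrowly fail to fit. We do this by applying MSAA to an auxiliary problem in which such seats can be borrowed at unit price.

For a power of two $v$, let $[x]_v:=v\lfloor x/v\rfloor+v-1$. This is the largest integer in the dyadic block of length $v$ containing $x$. Fix a power of two $w$ with $1\le w\le C$. The auxiliary states are the integer pairs
$$\mathcal S=\{(x,a):0\le x\le a\le\min\{C,[x]_w\}\},$$
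ordered coordinatewise. Here $x$ is a nominal capacity, and $a-x$ further seats can be borrowed.

Given a request $(D,r)$, the auxiliary seller may reject and keep her state. Alternatively, she accepts by choosing an integer $x'$ with
$$\max\{0,x-D\}\le x'\le\min\{x-1,a-D\}.$$
She then borrows $x'-x+D$ seats and earns the *net reward* $r-(x'-x+D)$. Her new state is $(x',a')$, where
$$a'=\begin{cases}\min\{a,[x']_w\},&D<w,\\ x',&D\ge w.\end{cases}\tag{7}$$
Let $T_\xi U(s)$ be the maximum, over actions at $s$, of the net reward plus $U$ at the next state. Define
$$U_k=F_kT_\xi U_{k+1},\qquad\hat U_k=\hat F_kT_\xi\hat U_{k+1},\qquad U_{c+1}=\hat U_{c+1}=0.$$
Borrowing is optional, so $U_1(C,C)\ge\mu^*$ and $\hat U_1(C,C)\ge\mu_N^*$.

---

**Algorithm 1** Buffered MSAA with parameter $w$

1. Compute $\hat U_c,\ldots,\hat U_1$ from the data.
2. Set the auxiliary state to $(x,a)=(C,C)$ and the actual capacity to $y=C$.
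3. At stage $k$, observe $\xi=(D,r)$. Take an auxiliary action attaining $T_\xi\hat U_{k+1}(x,a)$, and update $(x,a)$.
4. Accept the actual request, and reduce $y$ by $D$, exactly when the auxiliary seller accepted it and $y-D\ge a$ for the updated $a$.

---

Call the resulting policy $\hat\pi_w$. Step 1 takes $O(cNCw^2)$ operations. For $w=1$ there is no borrowing, and $\hat\pi_1$ is the policy of the MSAA dynamic program.

**Theorem 6** (Horizon-Free Upper Bounds) Let $\lambda_N=\sqrt{\log(CN)/N}$. There is an absolute constant $K$ such that, under Assumption 1 and for every horizon $c$,
$$\mathbb EG(\hat\pi_w)\le2(w-1)+KC\log C\Big(\lambda_N+\frac{C\lambda_N^2}w\Big).$$
In particular:

(a) The MSAA dynamic program satisfies $\mathbb EG(\hat\pi_1)\le KC\log C\,(\lambda_N+C\lambda_N^2)$.

(b) If $w$ is the largest power of two not exceeding $\max\{1,C\min\{\lambda_N,1\}\}$, then $\mathbb EG(\hat\pi_w)\le KC\lambda_N\log C$.

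Moreover:

(c) The ordinary MSAA value satisfies $\mathbb E|\mu_N^*-\mu^*|\le KC\lambda_N\log C$.

For $c\ge C$, part (a) matches Theorems 4 and 5 up to logarithms, and part (b) matches Theorem 5. Take, for instance, $C=c=N$ large. Measured as a fraction of capacity, the worst-case gap of MSAA is bounded away from zero. The minimax gap lies between constant multiples of
$$\frac{(\log N)^{3/4}}{\sqrt N}\qquad\text{and}\qquad\frac{(\log N)^{3/2}}{\sqrt N}.$$
We do not determine the exact logarithmic exponent.

Part (c) bears on uncertainty quantification. For a fixed candidate $\pi$, the statistic $\mu_N^*-\mu_N(\pi)$ underlies the single replication procedure of Yan and Lam (2024). By (c) and (1), it estimates $G(\pi)$ with mean error $O(C\lambda_N\log C)$, even on the instances of Theorem 4.

### 5.2 Structure of the Auxiliary Problem

**Lemma 7** (Regularity) Let $U$ be any of $U_k$, $\hat U_k$, $T_\xi U_k$ or $T_\xi\hat U_k$. Then $0\le U(x,a)\le x$, and $U$ is nondecreasing on $\mathcal S$. For fixed $a$, it is 1-Lipschitz in $x$.

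*Proof.* These properties hold for the zero function and survive averaging. We check that $T_\xi$ preserves them. The bounds follow because an acceptance earns at most $x-x'$.

For monotonicity, let $(x,a)\le(\tilde x,\tilde a)$. If the lower state accepts with $x'$, the upper state can choose $\max\{x',\tilde x-D\}$. It then borrows no more and reaches a state at least as large. A rejection can simply be copied.

For the Lipschitz property, let $x<\tilde x$ share the same $a$. A rejection can again be copied, so suppose the upper state accepts with $x'$. If $x'<x$, the lower state can choose the same $x'$ at an extra cost of $\tilde x-x$. If $x'\ge x$, the upper state obtains at most
$$\tilde x-x'+U(x',a)\le\tilde x-x+U(x,a),$$
and the lower state can reject. □

By monotonicity, a maximizing action never has negative net reward. The total net reward of a policy that is greedy for $U$ or $\hat U$ thus lies in $[0,C]$.

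We now approximate a trajectory at each dyadic scale. Consider any auxiliary trajectory $s_k=(x_k,a_k)$, $k\ge k_0$, and put $J=\lceil\log_2(C+1)\rceil$. For powers of two $v\le2^J$, define states $s_k^v$ as follows.

- For $v\le w$, let $s_k^v=(\min\{a_k,[x_k]_v\},a_k)$.
- For $v\ge w$, let $s_k^v=(z_k^v,z_k^v)$, where $z_{k_0}^v=a_{k_0}$. After a rejection, $z^v$ is unchanged. After an acceptance, $z_{k+1}^v=\min\{z_k^v,[x_{k+1}]_v\}$ if $D<v$, and $z_{k+1}^v=x_{k+1}$ otherwise.

By (7), $z^w=a$, so the definitions agree at $v=w$.

For $v\ge w$, the *$v$-seller* is a seller in the original problem who starts with $y_{k_0}=a_{k_0}$ seats. She accepts exactly when the auxiliary seller accepts and $y_k-D\ge z_{k+1}^v$. Algorithm 1 runs the $w$-seller.

**Lemma 8** (Approximating Trajectories)

(i) The states $s_k^v$ are nonincreasing in $k$ and nondecreasing in $v$. We have $s_k^1=s_k$, and $s_k^{2^J}$ is constant in $k$.

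(ii) For $v<2^J$, the stages split into at most $4C/v$ intervals on which $(s_k^v,s_k^{2v})$ is constant.

(iii) The $v$-seller always has $y_k\ge z_k^v$. Her cumulative revenue is always at least the cumulative auxiliary net reward minus $2(v-1)$.

*Proof.* Part (i) follows by induction from the update rules, which also give $x_k\le z_k^v\le[x_k]_v$.

For (ii), $s^v$ changes only when $x$ enters a new dyadic block of length $v$, or when a request with $D\ge\max\{v,w\}$ is accepted. The latter lowers $a$ by at least $v$. Each type of event occurs at most $C/v$ times. The pair therefore changes at most $3C/v$ times, and $v\le C$.

For (iii), $y_k\ge z_k^v$ holds by construction. If the auxiliary seller accepts $D\ge v$, then $y_k-D\ge a_k-D\ge x_{k+1}=z_{k+1}^v$, so the $v$-seller also accepts. She therefore skips an accepted request only if $D<v$ and
$$y_k<z_{k+1}^v+D\le x_{k+1}+2(v-1).$$
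Initially $y-x\le w-1$, and only skips can increase $y-x$. Thus $y-x\le2(v-1)$ at all times.

Finally, consider the quantity
$$\text{revenue}-\text{net reward}+(y-x).$$
It starts nonnegative, is unchanged by a joint acceptance, and increases by $D-r\ge0$ at a skip. This proves (iii). □

### 5.3 Proof of Theorem 6

Put $\lambda=K_0\lambda_N$, where $K_0\ge1$ is a large absolute constant. We may assume that $\lambda\le1/2$ and $w\ge C\lambda^2$, since otherwise the main bound follows from $G\le C$.

*Step 1: A good event.* Define $f_{k,s}(\xi)=T_\xi\hat U_{k+1}(s)-\hat U_{k+1}(s)\in[0,C]$. This function depends only on data after stage $k$, and $\hat F_kf_{k,s}=\hat U_k(s)-\hat U_{k+1}(s)$. By monotonicity and telescoping, every nonincreasing sequence of states satisfies
$$\sum_k\hat F_kf_{k,s_k}\le C.\tag{8}$$

Let $\mathcal E$ be the event that (2) holds for all of the following choices of $\pm\phi$ and $\beta$, where $v<2^J$ ranges over powers of two:

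- $\phi_k=f_{k,s}$, with $\beta=\lambda/C$ or $\beta=1/(2C)$;
- $\phi_k$ the positive or negative part of $f_{k,s'}-f_{k,s}$, with $\beta=\lambda/v$, where $s\le s'$ share their second coordinate and differ by at most $v$ in the first;
- $\phi_k=f_{k,s'}-f_{k,s}$ for $s\le s'$, with $\beta=\beta_v:=\min\{\lambda/v,\,1/(1600JC)\}$.

By Lemma 7, the functions in the second item lie in $[0,v]$, and those in the third have oscillation at most $C$. Together with (8), this shows that Lemma 3 applies. The number of choices is polynomial in $C$.

We also require on $\mathcal E$ that
$$\hat U_k(s)\ge U_k(s)-2C\lambda\quad\text{for all }k,s.\tag{9}$$
For a fixed pair $(k,s)$, apply (1) to the true optimal auxiliary policy. This gives (9) with $C\lambda$ in place of $2C\lambda$, except with probability $e^{-2N\lambda^2}$. To cover all $k$, split $[0,C]$ into $N$ equal intervals. For each interval, use the last $k$ at which $U_k(s)$ lies in it. Both value functions are nonincreasing in $k$, and $1/N\le\lambda$, so (9) follows.

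For large $K_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-1/N$.

*Step 2: Error decomposition.* Fix data in $\mathcal E$. Until Step 5, expectations refer to fresh requests. Let $W_k(s)$ be the true expected net reward of the policy that is greedy for $\hat U$, and put
$$\rho:=2C\lambda+\max_{k,s}\{\hat U_k(s)-W_k(s)\},$$
where $k=c+1$ is included. Since $W\le U$, (9) yields
$$|\hat U-U|\le\rho,\qquad U-W\le\rho.\tag{10}$$

Run this policy from any stage $k_0$ and state $s_{k_0}$. Iterating the Bellman equations gives
$$\hat U_{k_0}(s_{k_0})-W_{k_0}(s_{k_0})=\mathbb E\sum_{k\ge k_0}(\hat F_k-F_k)f_{k,s_k}.\tag{11}$$
We expand the summand over scales:
$$f_{k,s_k}=f_{k,s_k^{2^J}}-\sum_{v=1,2,4,\ldots,2^{J-1}}\eta_k^v,\qquad\eta_k^v:=f_{k,s_k^{2v}}-f_{k,s_k^v}.$$
The first term involves a constant state. By (3) with $b=C$ and $\vartheta=\lambda$, it contributes at most $4C\lambda$ to (11).

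*Step 3: Fine scales.* Let $v<w$. Then $s_k^v$ and $s_k^{2v}$ share their second coordinate and differ by at most $v$ in the first. On each interval of Lemma 8(ii), apply (3) to the positive and negative parts of $\eta^v$, with $b=v$ and $\vartheta=\lambda$. By (8), this scale contributes at most
$$2\lambda\cdot2C+(4C/v)\cdot4v\lambda=20C\lambda.$$

*Step 4: Coarse scales.* Let $w\le v<2^J$. We first prove that
$$\mathbb E\sum_k\mathrm{Var}_k(\eta_k^v)\le800\,C(v+\rho).\tag{12}$$
Put $m_k=F_k(f_{k,s_k^v}+f_{k,s_k^{2v}})$. Apply (3) with $b=C$ and $\vartheta=1/2$ on the intervals of Lemma 8(ii). Since $v\ge C\lambda^2$, every trajectory satisfies
$$\sum_km_k\le4C+(4C/v)\cdot8C\lambda^2\le36C.\tag{13}$$

Let $y_k$ be the capacity of the $2v$-seller, and put $\bar s_k=(y_k,y_k)$. By Lemma 8, $s_k\le s_k^v\le s_k^{2v}\le\bar s_k$. Using the *true* value functions, define
$$\delta_k(\xi)=T_\xi U_{k+1}(\bar s_k)-T_\xi U_{k+1}(s_k)\ge0,\qquad\Delta_k=F_k\delta_k=U_k(\bar s_k)-U_k(s_k).$$
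Let $\mathrm{rev}_k$ be the revenue of the $2v$-seller before stage $k$, and let $\mathrm{net}_k$ be the auxiliary net reward before stage $k$. Set
$$Y_k=\mathrm{rev}_k-\mathrm{net}_k+4v+\Delta_k,\qquad\tilde Y_k=Y_k+\delta_k(\xi^{(k)})-\Delta_k,$$
with $\Delta_{c+1}=0$. Lemmas 7 and 8 give $Y_k,\tilde Y_k\in[0,5C]$, $Y_k\ge\Delta_k$ and $Y_{k_0}\le5v$.

Let $\ell_k\ge0$ be the amount by which the auxiliary seller's reward plus $U_{k+1}(s_{k+1})$ falls short of $T_{\xi^{(k)}}U_{k+1}(s_k)$. Define $\bar\ell_k$ in the same way for the $2v$-seller and the states $\bar s_k$. It is also nonnegative, because her action is available in the auxiliary problem without borrowing and leads there to a state at least $\bar s_{k+1}$. Then
$$Y_{k+1}=\tilde Y_k-\bar\ell_k+\ell_k,\qquad\mathbb E\sum_k\ell_k=U_{k_0}(s_{k_0})-W_{k_0}(s_{k_0})\le\rho.$$
The differences $\tilde Y_k-Y_k$ are martingale increments and $Y\ge0$. Hence, for every stopping time $\tau\le c+1$,
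$$\mathbb EY_\tau\le5v+\rho,\qquad\mathbb E\sum_k\bar\ell_k\le5v+\rho.\tag{14}$$

We draw two consequences. First, $\mathbb E\tilde Y_k^2=\mathbb EY_k^2+\mathbb E\mathrm{Var}_k(\delta_k)$ and $\tilde Y_k^2-Y_{k+1}^2\le10C\bar\ell_k$. Summing gives
$$\mathbb E\sum_k\mathrm{Var}_k(\delta_k)\le\mathbb EY_{c+1}^2+10C\,\mathbb E\sum_k\bar\ell_k\le15C(5v+\rho).\tag{15}$$
Second, let $\tau_u$ be the first $k$ with $\sum_{j\le k}m_j>u$, or $c+1$ if there is none. This is a stopping time, since $m_k$ is known before stage $k$. By (13) and (14),
$$\mathbb E\sum_km_kY_k\le\int_0^{36C}\mathbb EY_{\tau_u}\,du\le36C(5v+\rho).\tag{16}$$

Now let $g(\xi)=T_\xi\hat U_{k+1}(s_k^{2v})-T_\xi\hat U_{k+1}(s_k^v)$, which differs from $\eta_k^v$ by a constant. Monotonicity and (10) give $0\le g\le\delta_k+2\rho$. Therefore
$$|g-F_kg|\le\Delta_k+2\rho+|\delta_k-\Delta_k|,\qquad F_k|g-F_kg|\le2m_k.$$
Multiply the first inequality by $|g-F_kg|$, integrate, and use $st\le(s^2+t^2)/2$ on the last term. This yields
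$$\mathrm{Var}_k(\eta_k^v)\le4(Y_k+2\rho)m_k+\mathrm{Var}_k(\delta_k).$$
Combining this with (13), (15) and (16) proves (12).

Finally, apply (2) to $-\eta^v$ with $\beta=\beta_v$ on each interval of Lemma 8(ii). The contribution of scale $v$ to (11) is at most
$$800\beta_vC(v+\rho)+\frac{4C\lambda^2}{v\beta_v}\le804\,C\lambda+\frac\rho{2J}+\frac{6400\,JC^2\lambda^2}v.$$

*Step 5: Conclusion.* Sum over the $J$ scales and maximize (11) over the starting stage and state. The terms containing $\rho$ total at most $\rho/2$, and $\sum_{v\ge w}1/v\le2/w$. For an absolute constant $K'$, we obtain
$$\rho\le K'J\,(C\lambda+C^2\lambda^2/w).$$
Lemma 8(iii) gives $\mu(\hat\pi_w)\ge W_1(C,C)-2(w-1)$. On $\mathcal E$, we therefore have
$$G(\hat\pi_w)\le\rho+2(w-1),\qquad\mu_N^*\le\hat U_1(C,C)\le\mu^*+\rho+2(w-1).$$
The complement of $\mathcal E$ contributes at most $C/N$ to either expected error. Since $J=O(\log C)$, this proves the main bound. Parts (a) and (b) follow by substitution.

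For (c), the claim is trivial if $\lambda>1/2$. Otherwise, the choice of $w$ in (b) satisfies $w\ge C\lambda_N/2$. This is at least $C\lambda^2$ unless $\lambda_N$ exceeds an absolute constant, in which case the claim is again trivial. The last display then bounds $\mathbb E(\mu_N^*-\mu^*)^+$ by $O(C\lambda_N\log C)$. Since $\mathbb E\mu_N^*\ge\mu^*$, we have $\mathbb E|\mu_N^*-\mu^*|\le2\mathbb E(\mu_N^*-\mu^*)^+$. □

## REFERENCES

Bayraksan, G. and D. P. Morton. 2006. "Assessing solution quality in stochastic programs". *Mathematical Programming* 108:495–514.

Dudley, R. M. 1967. "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes". *Journal of Functional Analysis* 1:290–330.

Freedman, D. A. 1975. "On tail probabilities for martingales". *The Annals of Probability* 3(1):100–118.

Guo, C., Z. Huang, Z. G. Tang, and X. Zhang. 2021. "Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem". In *Conference on Learning Theory*.

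Hoeffding, W. 1963. "Probability inequalities for sums of bounded random variables". *Journal of the American Statistical Association* 58:13–30.

Jin, B., T. Kesselheim, W. Ma, and S. Singla. 2024. "Sample complexity of posted pricing for a single item". *arXiv preprint arXiv:2406.00819*.

Lee, T. C. and M. Hersh. 1993. "A model for dynamic airline seat inventory control with multiple seat bookings". *Transportation Science* 27(3):252–265.

Leighton, T. and P. Shor. 1989. "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms". *Combinatorica* 9(2):161–187.

Papastavrou, J. D., S. Rajagopalan, and A. J. Kleywegt. 1996. "The dynamic and stochastic knapsack problem with deadlines". *Management Science* 42(12):1706–1718.

Qin, H., D. Simchi-Levi, and R. Zhu. 2026. "Information limits of multistage inventory control: Learning, valuation, and censoring". *arXiv preprint arXiv:2609.37380*.

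Rhee, W. T. and M. Talagrand. 1988. "Exact bounds for the stochastic upward matching problem". *Transactions of the American Mathematical Society* 307:109–125.

Shor, P. W. 1986. "The average-case analysis of some on-line algorithms for bin packing". *Combinatorica* 6(2):179–200.

Talluri, K. T. and G. J. Van Ryzin. 2006. *The Theory and Practice of Revenue Management*. Springer.

Xie, Y., W. Ma, and L. Xin. 2024. "VC theory for inventory policies". *arXiv preprint arXiv:2404.11509*.

Yan, Y. and H. Lam. 2024. "Data-driven solutions and uncertainty quantification for multistage stochastic optimization". In *Proceedings of the 2024 Winter Simulation Conference*.
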